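\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\dth}{\delta_{\theta}}
\newcommand{\dP}{\delta_{\mathsf{P}}}

\title{Entity Resolution and Federated Learning:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that two parties hold different features of the same individuals, match their records with some mistakes, and fit a linear classifier to the result. The main theorem of Nock \textit{et al.} (2018) bounds the distance from this classifier to the one that a perfect matching would give. Its proof follows an inverse matrix through each of the $T$ swaps that make up the mistakes.

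We replace that argument by a one-page comparison of gradients. Under the same assumptions, it gives a bound linear in $T$ instead of quadratic. We also show that the published inequality cannot be proved verbatim, because it is false on a sample of five points. The failure requires a small number of swaps, at least one of them across classes. Our bound covers this case too, and outside it implies the published inequality with its original constants.
\end{abstract}

\section{Introduction}

When data is partitioned vertically, organisations that wish to learn together must first decide which of their records describe the same individual. This step, \textit{entity resolution}, relies on noisy identifiers and returns some wrong matches. One is then led to ask:
\begin{center}
``\textit{how far can wrong matches move the optimal classifier?}''
\end{center}
Hardy \textit{et al.} \cite{hardy} studied the question for a quadratic approximation of the logistic loss, and Nock \textit{et al.} \cite{nock} for general Ridge-regularized quadratic losses. The main result of \cite{nock} is its Theorem 6, from which its guarantees on margins, losses and generalization are derived. The proof applies the Sherman--Morrison formula twice per swap, computes the spectrum of each correction, checks that every intermediate inverse exists, and bounds a product of $T$ matrices. We know of no earlier simplification or correction. A conference paper on the same problem appeared later \cite{nock21}. Our comparisons concern the arXiv text \cite{nock} only, and we have not checked the statements or proofs of \cite{hardy,nock21}.

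\medskip
\noindent\textbf{Our contribution} --- Under the assumptions of \cite[Theorem 6]{nock}, we provide:
\begin{itemize}
\item[(i)] a short, self-contained proof of a bound of order $T/m$ for $m$ examples, where the published order is $T^2/m$;
\item[(ii)] the published inequalities as a consequence, outside an explicit range of parameters;
\item[(iii)] counterexamples to the published inequalities inside that range, on which our bound is asymptotically tight up to a factor $4/3$.
\end{itemize}
The proof uses a standard principle: the minimizer of a strongly convex function moves by at most the change in gradient divided by the curvature. Arguments of this kind underlie the stability results of Bousquet and Elisseeff \cite{be}, and the gradient form appears in the sensitivity lemma of Chaudhuri, Monteleoni and Sarwate \cite{cms}. Applied to one altered record at a time, the principle does not distinguish mistakes within a class from mistakes across classes. We apply it to both records of a swap together, so that the linear terms cancel when the labels agree. This cancellation, and the rank-two effect of a swap on the quadratic term, were observed in \cite{nock}. The simplification comes from using them on the loss, where the effects of successive swaps add up, instead of on its inverse Hessian.

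Section \ref{sec:defs} fixes notation and Section \ref{sec:main} states the bound. Section \ref{sec:counter} presents the counterexamples, Section \ref{sec:cons} draws consequences for learning, and Section \ref{sec:disc} concludes. Proofs are in the Appendix.

\section{Definitions}\label{sec:defs}

The setting is that of \cite{nock}. All vector norms are Euclidean.

\medskip
\noindent\textbf{Samples, losses ---} The \textit{ideal} sample is $S=\{(x_i,y_i)\}_{i=1}^m$, with $x_i\in\mathbb{R}^d$, $y_i\in\{-1,1\}$ and $X_*\doteq\max_i\|x_i\|>0$. The Ridge-regularized \textit{Taylor loss} of $\theta\in\mathbb{R}^d$ is
\[
\ell(S,\theta)\doteq a+\frac bm\sum_i y_i\theta^\top x_i+\frac cm\sum_i(\theta^\top x_i)^2+\gamma\,\theta^\top\Gamma\theta ,
\]
where $a,b,c\in\mathbb{R}$, $c\neq0$, $\gamma>0$ and $\Gamma$ is symmetric positive definite. Note that $c$ may be negative. In \cite{nock}, $a=F(0)$ and $b=F'(0)$ for an underlying loss $F$.

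\medskip
\noindent\textbf{Federated learning ---} The coordinates are divided between peers $\A$ and $\B$, and the labels stay with $\A$. For $\F\in\{\A,\B\}$, let $w_\F$ be $w$ with the other peer's coordinates set to zero. Entity resolution rearranges the $\B$-parts by a permutation $\Pm_*=\Pm_1\cdots\Pm_T$, a product of $T\geq1$ swaps. The swap $\Pm_t$ exchanges the $\B$-parts currently at positions $u_\A(t)$ and $v_\A(t)$. We write $u_\B(t)$ and $v_\B(t)$ for the indices that these two parts had in $S$.

Let $\hat S_t=\{(\hat x_{ti},y_i)\}_i$ be the sample after $t$ swaps, so that $\hat S_0=S$, and let
\[
\ell_t(\theta)\doteq\ell(\hat S_t,\theta),\qquad \theta^*_t\doteq\arg\min_{\theta\in\mathbb{R}^d}\ell_t(\theta).
\]
Thus $\theta_0^*$ is the ideal classifier and $\theta_T^*$ is the one learned. As in \cite{nock}, we assume $\theta_0^*\neq0$.

\medskip
\noindent\textbf{Key parameters ---} Two definitions measure the magnitude and the number of the mistakes.

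\begin{definition}
For $0\le\varepsilon\le1$ and $\tau\ge0$, $\Pm_*$ is \textbf{$(\varepsilon,\tau)$-accurate} if, for all $t$, $i$, $w\in\mathbb{R}^d$ and $\F\in\{\A,\B\}$,
\begin{align}
|(\hat x_{ti}-x_i)_\B^\top w_\B|&\le\varepsilon|x_i^\top w|+\tau\|w\|,\label{acc1}\\
|(x_{u_\F(t)}-x_{v_\F(t)})_\F^\top w_\F|&\le\varepsilon\max_{j\in\{u_\F(t),v_\F(t)\}}|x_j^\top w|+\tau\|w\|.\label{acc2}
\end{align}
We then let $\xi\doteq\varepsilon+\tau/X_*$.
\end{definition}

\begin{definition}
For $0<\alpha\le1$, $\Pm_*$ is \textbf{$\alpha$-bounded} if $T\le(m/\xi)^{(1-\alpha)/2}$.
\end{definition}

Let $T_+$ count the swaps across classes, that is, those with $y_{u_\A(t)}\neq y_{v_\A(t)}$. Finally, let
\[
\rho\doteq\frac{T_+}{T},\qquad \dth\doteq\|\theta_0^*\|X_*,\qquad \dP\doteq\frac{\sqrt\xi\,\rho}{4},\qquad C(m)\doteq\Big(\frac\xi m\Big)^\alpha .
\]

\section{Bounds on the drift between optimal classifiers}\label{sec:main}

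One more assumption is needed, on the regularizer. For a unit vector $w$, let $\mu_{\rm s}(w)$ and $v_{\rm s}(w)$ be the mean square and the variance of the $m$ numbers $|x_i^\top w|$. Define
\[
U\doteq\inf_{\|w\|=1}\begin{cases}c\,(1-\varepsilon)^2v_{\rm s}(w)&\text{if }c>0,\\ c\,\big((1+\varepsilon)^2\mu_{\rm s}(w)+\tau^2\big)&\text{if }c<0,\end{cases}
\qquad D\doteq\frac U2+\gamma\lambda_{\min}(\Gamma).
\]

\begin{definition}\label{def:cal}
\textbf{Data-model calibration} means that (a) $D\ge X_*^2\max\{2|b|,4|c|\}$ and (b) $m\ge4\xi$.
\end{definition}

This is \cite[Definition 5]{nock} with denominators cleared. There, (a) is written as an upper bound on $X_*^2/D$, with $D$ implicitly positive. Here is our main result.

\begin{theorem}\label{th:main}
If $\Pm_*$ is $(\varepsilon,\tau)$-accurate and data-model calibration holds, then each $\ell_t$ has a unique minimizer, and
\begin{equation}\label{main}
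\frac{\|\theta_T^*-\theta_0^*\|}{\|\theta_0^*\|}\le\frac23\cdot\frac{\xi}{m}\cdot T\cdot\Big(1+\frac{\rho}{\dth}\Big).
\end{equation}
The inequality remains true with $\min\{\xi,2\}$ in place of $\xi$.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pf:main}.) When $\dth$ stays away from zero, the drift therefore vanishes as soon as $T=o(m)$.

Under the same assumptions, \cite[Theorem 6]{nock} makes two claims (the first is printed with $n$ for $m$):
\begin{align}
\frac{\|\theta_T^*-\theta_0^*\|}{\|\theta_0^*\|}&\le\frac\xi m\cdot T^2\cdot\Big(1+\frac{\dP}{\dth}\Big),\label{pub1}\\
\frac{\|\theta_T^*-\theta_0^*\|}{\|\theta_0^*\|}&\le C(m)\cdot\Big(1+\frac{\dP}{\dth}\Big)\quad\text{if $\Pm_*$ is $\alpha$-bounded}.\label{pub2}
\end{align}

\begin{corollary}\label{cor:pub}
Under the assumptions of Theorem \ref{th:main}:
\begin{itemize}
\item[(i)] claims \eqref{pub1} and \eqref{pub2} always hold with $2\rho/(3T)$ in place of $\dP$;
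\item[(ii)] they hold as published if $\rho=0$, or $T\sqrt\xi\ge8/3$, or $(3T-2)\dth\ge2\rho$;
\item[(iii)] claim \eqref{pub2} also holds as published if $\xi^\alpha m^{1-\alpha}\ge64/9$, and hence for all large $m$ when $\xi>0$ and $\alpha<1$ are fixed.
\end{itemize}
\end{corollary}
\noindent(Proof in Appendix, Section \ref{pf:pub}.)

\section{The published penalty for class mismatch can be too small}\label{sec:counter}

Some restriction in Corollary \ref{cor:pub}(ii) is unavoidable, even for the square loss in the plane.

\begin{theorem}\label{th:counter}
Let $0<\xi\le2$, $T\ge1$ and $m\ge\max\{4T+1,4\xi\}$. There is an instance with these parameters, with $d=2$ and the square loss, that meets the assumptions of Theorem \ref{th:main} and has
\[
\rho=1,\qquad\dth=\frac1{4m+1},\qquad\frac{\|\theta_T^*-\theta_0^*\|}{\|\theta_0^*\|}=2\xi T\cdot\frac{4m+1}{4m+\xi^2T}.
\]
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pf:counter}.) Take $\xi=T=1$ and $m=5$, so that $\Pm_*$ is $1$-bounded. The relative drift is $2$, whereas \eqref{pub1} and \eqref{pub2} both bound it by $5/4$.

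More generally, let $m\to\infty$. The relative drift tends to $2\xi T$, the right-hand side of \eqref{main} to $8\xi T/3$, and that of \eqref{pub1} to $\xi^{3/2}T^2$. So \eqref{pub1} fails on this family whenever $T\sqrt\xi<2$, and letting $\xi\to0$ shows that no constant factor repairs it. Our bound is within a factor $4/3$ of the limit.

The discrepancy can be traced to the estimate of the shift term at the end of \cite[Section 10.3]{nock}. There, $\sqrt\xi/(mX_*)$ is rewritten as $(\sqrt\xi/X_*)(\xi/m)$, which introduces a spurious factor $\xi$. In addition, a difference of labels equal to $\pm2$ is counted as $1$, and a factor $1/2$ later becomes $1/4$. Undoing these three slips turns the conclusion of that argument into
\[
\|\theta_T^*-\theta_0^*\|\le\frac{\xi T^2}{m}\|\theta_0^*\|+\frac{\sqrt\xi\,T_+^2}{mX_*}.
\]
Theorem \ref{th:main} implies this inequality for all values of the parameters, since $\frac23\min\{\xi,2\}\le\frac23\sqrt{2\xi}\le\sqrt\xi$.

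\section{Margins and Taylor losses on the ideal data}\label{sec:cons}

We now turn the bound on the drift into guarantees for learning.

\begin{corollary}\label{cor:cons}
Under the assumptions of Theorem \ref{th:main}, let $\eta\doteq\frac{2\xi T}{3m}(\dth+\rho)$ and $K\doteq|c|+\gamma\lambda_{\max}(\Gamma)/X_*^2$.
\begin{itemize}
\item[(i)] If an example $(x,y)$ has $\|x\|\le X_*$ and $y\,x^\top\theta_0^*>\eta$, then $y\,x^\top\theta_T^*>0$.
\item[(ii)] We have $\ell_0(\theta_T^*)-\ell_0(\theta_0^*)\le K\eta^2$. If $\Pm_*$ is $\alpha$-bounded and $m\ge4$, this is at most $2K\,C(m)(\dth+\dP)^2$.
\end{itemize}
\end{corollary}
\noindent(Proof in Appendix, Section \ref{pf:cons}.) Part (i) is the immunity of large margins from \cite[Theorem 8]{nock}, with the threshold that \eqref{main} provides. Part (ii) implies \cite[Theorem 9]{nock} as published for $m\ge4$, because the bound there is at least $K\,C(m)(\dth+\dP)(3\dth+2\dP)$.

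\section{Discussion and conclusion}\label{sec:disc}

The effect of entity resolution on a regularized Taylor loss has a simple explanation:
\begin{center}
``\textit{each swap changes the gradient by $O(\xi/m)$, these changes add up,\\ and the curvature stays bounded below.}''
\end{center}
The practical advice of \cite{nock}, to avoid matching records across classes, still stands. A swap within a class costs an amount proportional to $\|\theta_0^*\|$, whereas the cost of a swap across classes need not shrink with $\|\theta_0^*\|$.

We have not revisited two other statements of \cite{nock}: the reduction from general losses to Taylor losses (its Theorem 3) and the generalization bound (its Theorem 10). We also leave open exactly when \eqref{pub1} holds in the band $2\le T\sqrt\xi<8/3$. The remark in Section \ref{pf:main} settles this when $c>0$ and the regularizer alone ensures calibration.

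\appendix
\section{Appendix: proofs}

\noindent Proof of Theorem \ref{th:main}\hrulefill Section \ref{pf:main}\\
Proof of Corollary \ref{cor:pub}\hrulefill Section \ref{pf:pub}\\
Proof of Theorem \ref{th:counter}\hrulefill Section \ref{pf:counter}\\
Proof of Corollary \ref{cor:cons}\hrulefill Section \ref{pf:cons}

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

We bound the curvature, then the effect of one swap, and then sum over swaps.

\medskip
\noindent\textbf{Step 1: curvature ---} Swaps preserve $\sum_i\|\hat x_{ti}\|^2$, so $0\le\frac1m\sum_i(w^\top\hat x_{ti})^2\le X_*^2$ for every unit vector $w$. The constant Hessian $H_t$ of $\ell_t$ thus satisfies
\[
\tfrac12\,w^\top H_tw\;\ge\;D-\frac U2+\frac cm\sum_i(w^\top\hat x_{ti})^2\;\ge\;D-|c|X_*^2\;\ge\;\tfrac34D>0 .
\]
The middle inequality uses $U\le cX_*^2$ if $c>0$, and $U\le0$ if $c<0$. The next one is calibration. In particular, $\ell_t$ has a unique minimizer.

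\medskip
\noindent\textbf{Step 2: one swap ---} Let $u=u_\A(t)$ and $v=v_\A(t)$. Split $\hat x_{t-1,u}-\hat x_{t-1,v}=r+s$ into its $\A$-part $r=(x_u-x_v)_\A$ and its $\B$-part $s=\pm(x_{u_\B(t)}-x_{v_\B(t)})_\B$. Both have norm at most $2X_*$, and \eqref{acc2} with $\F=\B$ and $w=s$ gives $\|s\|\le\xi X_*$. So $\|s\|\le\bar\xi X_*$, where $\bar\xi\doteq\min\{\xi,2\}$.

The swap subtracts $s$ from observation $u$ and adds it to observation $v$. Expanding the squares gives
\[
m\,(\ell_{t-1}-\ell_t)(\theta)=b\,(y_u-y_v)\,s^\top\theta+2c\,(r^\top\theta)(s^\top\theta).
\]
Since $r$ and $s$ have disjoint supports, the gradient of $(r^\top\theta)(s^\top\theta)$ has squared norm
\[
(s^\top\theta_\B)^2\|r\|^2+(r^\top\theta_\A)^2\|s\|^2\le\|r\|^2\|s\|^2\|\theta\|^2 .
\]
Evaluating at $\theta_0^*$ and using calibration, we get
\[
m\,\|\nabla(\ell_t-\ell_{t-1})(\theta_0^*)\|\le\bar\xi X_*\big(2|b|\,1_{y_u\ne y_v}+4|c|\,\dth\big)\le\frac{\bar\xi D}{X_*}\big(1_{y_u\ne y_v}+\dth\big).
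\]

\medskip
\noindent\textbf{Step 3: summing ---} Because $\nabla\ell_T(\theta_T^*)=0=\nabla\ell_0(\theta_0^*)$,
\[
H_T(\theta_0^*-\theta_T^*)=\nabla\ell_T(\theta_0^*)=\sum_{t=1}^T\nabla(\ell_t-\ell_{t-1})(\theta_0^*).
\]
Steps 1 and 2 now give
\[
\tfrac32D\,\|\theta_T^*-\theta_0^*\|\le\frac{\bar\xi D}{mX_*}\,(T_++T\dth).
\]
Dividing by $\frac32D\|\theta_0^*\|$ proves the theorem.\qed

\medskip
\noindent\textbf{Remark.} The proof uses neither \eqref{acc1}, nor \eqref{acc2} for $\F=\A$, nor $m\ge4\xi$. If $c>0$ and $\gamma\lambda_{\min}(\Gamma)\ge X_*^2\max\{2|b|,4|c|\}$, we may run it with $D=\gamma\lambda_{\min}(\Gamma)$, for which $H_t\succeq2DI$. The constant $2/3$ then improves to $1/2$, and \eqref{pub1} follows whenever $T\sqrt\xi\ge2$. The instances of Theorem \ref{th:counter} are of this kind, so in this case the constants $1/2$ and $2$ are both optimal.

\subsection{Proof of Corollary \ref{cor:pub}}\label{pf:pub}

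If $\xi=0$ there is no drift, so let $\xi>0$. For any $N\ge T$ and $\delta\ge0$, the right-hand side of \eqref{main} is at most $(\xi N^2/m)(1+\delta/\dth)$ provided that
\begin{equation}\label{cond}
2\rho\le(3N-2)\dth+3N\delta .
\end{equation}
Take $N=T$ for \eqref{pub1}. Take $N=(m/\xi)^{(1-\alpha)/2}$ for \eqref{pub2}, so that $\xi N^2/m=C(m)$. The choice $\delta=2\rho/(3T)$ satisfies \eqref{cond}, which gives (i). The choice $\delta=\dP$ satisfies it if $\rho=0$, or $N\sqrt\xi\ge8/3$, or $(3N-2)\dth\ge2\rho$. This gives (ii). It also gives (iii), since $\xi N^2=\xi^\alpha m^{1-\alpha}$ for the second choice of $N$.\qed

\subsection{Proof of Theorem \ref{th:counter}}\label{pf:counter}

Let $\A$ hold the first coordinate and $\B$ the second. Take the square loss, $(a,b,c)=(1,-2,1)$, with $\gamma\Gamma=4I$. The sample consists of:
\begin{itemize}
\item one positive example at $(1,0)$;
\item $T$ positive and $T$ negative examples at each of $(0,\xi/2)$ and $(0,-\xi/2)$;
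\item $m-4T-1$ positive examples at the origin.
\end{itemize}
Pair the positive examples at $(0,-\xi/2)$ with the negative examples at $(0,\xi/2)$, and let $\Pm_*$ swap the $\B$-parts in each of these $T$ pairs. Then $X_*=1$, $\rho=1$, and $\Pm_*$ is $(0,\xi)$-accurate. Calibration holds because $m\geq4\xi$ and $U\ge0$, so that $D\ge4=\max\{2|b|,4|c|\}$.

The minimizers solve
\[
\Big(\sum_i\hat x_{ti}\hat x_{ti}^\top+4mI\Big)\theta_t^*=\sum_iy_i\hat x_{ti}.
\]
The matrix equals $\mathrm{diag}(4m+1,\,4m+\xi^2T)$ for every $t$, and the right-hand side equals $(1,2\xi t)$. Hence
\[
\theta_0^*=\Big(\frac1{4m+1},\,0\Big),\qquad\theta_T^*-\theta_0^*=\Big(0,\,\frac{2\xi T}{4m+\xi^2T}\Big),
\]
which gives the stated values.\qed

\medskip
\noindent\textbf{Remark.} The normal equations in the appendix of \cite{nock} have $c$ where differentiating the loss gives $2c$. The counterexample does not depend on this. With those equations, the five-point instance has $\dth=2/41$ and relative drift $2$, against a claimed bound of $49/40$. Theorem \ref{th:main} is unaffected as well, since every estimate in its proof remains valid when $c$ is halved in the loss.

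\subsection{Proof of Corollary \ref{cor:cons}}\label{pf:cons}

Let $\Delta\doteq\theta_T^*-\theta_0^*$. Theorem \ref{th:main} says that $X_*\|\Delta\|\le\eta$, and (i) follows from the Cauchy--Schwarz inequality. Since $\theta_0^*$ minimizes the quadratic $\ell_0$,
\[
\ell_0(\theta_T^*)-\ell_0(\theta_0^*)=\tfrac12\Delta^\top H_0\Delta\le KX_*^2\|\Delta\|^2\le K\eta^2 .
\]
Finally, if $\Pm_*$ is $\alpha$-bounded then $\xi T^2/m\le C(m)$. With $m\ge4\xi$ and $m\ge4$, we obtain
\[
\eta^2=\frac{\xi T^2}{m}\cdot\frac49\Big(\sqrt{\frac\xi m}\,\dth+\frac{4\dP}{\sqrt m}\Big)^2\le C(m)\cdot\frac49\Big(\frac{\dth}2+2\dP\Big)^2\le2\,C(m)(\dth+\dP)^2 ,
\]
which completes the proof of (ii).\qed

\end{document}
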